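# Does Adam Equalize the Hessian Diagonal of Deep Linear Networks at Small Batch Sizes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Malik and Li proved that, on a two-layer linear network with almost exact gradients, Adam makes the diagonal of the loss Hessian nearly constant within each layer. Under SGD with momentum, the largest entry instead exceeds the median by a factor $\Omega(\log d)$. They left deeper networks and small batches open. We prove the separation for every fixed depth and every batch size from $1$ to $\mathrm{poly}(d)$. It holds for Gaussian data with any momentum parameters $\beta_1^2\le\beta_2<1$, and for bounded data with nondegenerate gradient noise when $\beta_2$ is close to one. We also find the leading constant for SGD, whose ratio has order $\log d$ in the outer layers and $\log^2 d$ in the inner ones. Finally, we show that the noise is needed: at depth three, full-batch Adam can lose uniformity even on whitened data.

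## 1 Introduction

An optimizer helps to determine the curvature that it encounters. Jiang, Malik and Li [JML23] measured this effect with the statistic

$$R^{\rm OPT}_{{\rm med},k}(t)=\frac{\text{largest diagonal Hessian entry in layer }k}{\text{median diagonal Hessian entry in layer }k},$$

evaluated at the $t$-th iterate of an algorithm OPT. On language models they found it smaller for Adam [KB15] than for SGD with momentum (SGD+M). Their Theorem 1 explains this for a two-layer linear network of width $d$ with whitened inputs and scalar output. While the loss falls from $\Theta(d)$ to $\tilde O(d^{-p})$, the statistic is $1+o(1)$ for Adam and $\Omega(\log d)$ for SGD+M.

The Adam part of that theorem requires $\beta_2=\beta_1^2$ and noise of standard deviation below $d^{-16}$. With independent samples of unit variance, this means batches larger than $d^{32}$. The authors name more layers and general stochastic gradients as open directions, so we ask:

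> *Does the separation survive in deep networks trained with small batches?*

Our contributions are as follows.

- **Any depth, down to batch size one.** Adam keeps the statistic below $1+d^{-p}$ in every layer. For whitened inputs this holds until the loss reaches $d^{-p}$, which takes polynomially many steps. For correlated inputs it holds over any prescribed polynomial horizon before that point. In the original two-layer setting we also remove the restriction $\beta_2=\beta_1^2$.
- **The sharp value for SGD+M.** The final statistic is about $4.4\log d$ in the first and last layers and about $30\log^2 d$ in all others. The same lower bounds hold throughout training.
- **A counterexample without noise.** At depth three, exact gradients can leave Adam's statistic bounded away from $1$.

## 2 Related work

**Geometry along Adam's trajectory.** The closest result is [JML23, Theorem 1], and we know of no later extension of it to greater depth or small batches. We take from it the statistic, the initialization with unequal layer scales, and the idea that Adam builds rank-one matrices from sign vectors. Vasudeva et al. [VLSS25] compare Adam and gradient descent on two-layer ReLU networks. Sabanayagam and Lucey [SL26] study a deterministic approximation of Adam on deep factorizations, assuming aligned and balanced layers. Li, Wen and Lyu [LWL25] describe Adam's drift near a manifold of minimizers, a later stage than the one studied here.

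**Adam with stochastic gradients.** Adam's expected step need not be a descent direction [RKK18], and taking $\beta_2$ near one is a known remedy [ZCSSL22]. Averaging the step at frozen parameters gives the Adam vector field of Dereich and Jentzen [DJ24]; see also [DJK25]. We use this idea and prove the quantitative version that we need. Our counterexample uses the bound of Xie and Li [XL24] on Adam's average step size.

**Gradient methods on linear networks.** Conservation of layer imbalance appears in [ACH18, DHL18]. It was used in approximate form in [ACGH19], to obtain rank-one layers in [JT19], and to obtain convergence rates in [MVM23]. It is also well known that SGD+M commutes with rotations of hidden units, while Adam commutes with signed permutations; see [Sin26]. Our analysis of SGD+M combines these tools.

## 3 Overview of results and setup

### 3.1 Obstacles to extending the two-layer analysis

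The proof in [JML23] approximates Adam by sign descent. At batch size one that approximation is unavailable, because a single gradient is mostly noise. Depth adds two difficulties. The backpropagated signals can change sign near initialization, and the upper layers can grow fast enough to push the predictor past its target.

### 3.2 Setup of the theoretical analysis

**Notation.** The depth $D\ge2$ and the exponents $K,p,q\ge1$ are fixed, and $d\to\infty$. We write $X=O^*(Y)$ if $|X|\le d^CY$ and $X=\Omega^*(Y)$ if $X\ge d^{-C}Y$, where $C$ depends only on $D,K,p,q$. "W.h.p." means with probability $1-O(1/d)$. A quantity is *negligible* if it is eventually below every power of $d$. Norms are Euclidean or operator norms, and $\|u\|_\Sigma^2=u^\top\Sigma u$.

The weights are $W_1,\dots,W_{D-1}\in\mathbb R^{d\times d}$ and $W_D\in\mathbb R^{1\times d}$. The predictor is $\theta=(W_D\cdots W_1)^\top$. For data $(x,y)$, put $\Sigma=\mathbb E xx^\top$, $A=\mathbb E yx$ and $\theta^*=\Sigma^{-1}A$. The excess square loss and its gradient in $\theta$ are

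$$\bar L=\tfrac12\|\theta-\theta^*\|_\Sigma^2,\qquad E=\Sigma\theta-A.$$

Let $L_0$ be the loss at $\theta=0$. The batch at step $t$ replaces $E$ by $G_t(\theta)=\tilde\Sigma_t\theta-\tilde A_t$.

Let $b_k=(W_D\cdots W_{k+1})^\top$, with $b_D=1$. Let $f_{k,j}$ be row $j$ of $F_k=W_k\cdots W_1$, with $F_0=I$. The predictor is affine in $W_k[i,j]$ with derivative $b_{k,i}f_{k-1,j}$. The batch gradient and the Hessian diagonal are therefore

$$g_k[i,j]=b_{k,i}\langle f_{k-1,j},G_t(\theta)\rangle,\qquad \frac{\partial^2\bar L}{\partial W_k[i,j]^2}=b_{k,i}^2\|f_{k-1,j}\|_\Sigma^2.\tag{1}$$

**Assumption 1 (Data).** $\Sigma$ has unit diagonal, $\Sigma\succeq d^{-K}I$, and $1\le\|\theta^*\|_\Sigma\le d^K$.

**Assumption 2 (Gaussian initialization).** The entries of $W_k^{(0)}$ are independent $\mathcal N(0,\sigma_k^2)$, where $\sigma_k=\delta^{D+1-k}$ and $\delta=d^{-\alpha}$.

For $D=2$ this is the initialization of [JML23].

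**Assumption 3 (Batches).** The pairs $(\tilde\Sigma_t,\tilde A_t)$ are independent of each other and of the initialization, and one of the following holds. In (N1) and (N2) they average $(xx^\top,yx)$ over $B$ independent samples, where $1\le B\le d^K$.

- **(N1) Gaussian data.** $x\sim\mathcal N(0,\Sigma)$, and $y-\langle\theta^*,x\rangle$ is an independent centered Gaussian with variance in $[0,d^K]$.
- **(N2) Bounded data.** $\|x\|,|y|\le d^K$, and $\mathbb E[(\langle\theta,x\rangle-y)^2xx^\top]\succeq d^{-K}\bar L(\theta)I$ for all $\theta$.
- **(N3) Vanishing noise.** $\Sigma=I$, the entries of $A$ are positive and $\Theta(1)$, and the entries of $\tilde\Sigma_t,\tilde A_t$ are unbiased with variance at most $\eta^2$, where $\eta$ is the learning rate.

Case (N2) allows a finite training set sampled with replacement. Case (N3) includes exact gradients and the noise levels of [JML23].

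Starting from zero moments, the algorithms are

$$\begin{aligned}
\text{SGD+M:}\quad&u_t=\beta u_{t-1}+g_t,\qquad W^{(t+1)}=W^{(t)}-\eta u_t;\\
\text{Adam:}\quad&m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
&W^{(t+1)}=W^{(t)}-\eta_t\frac{m_t}{\sqrt{v_t}+\xi},\qquad \eta_t=\eta\frac{\sqrt{1-\beta_2^{t+1}}}{1-\beta_1^{t+1}}.
\end{aligned}$$

We take $\eta=d^{-\gamma}$ and $\xi=d^{-\gamma'}$. "For large exponents" means for every sufficiently large constant $\alpha$, and then for all sufficiently large constants $\gamma,\gamma'$.

## 4 Theoretical analysis

For either algorithm, define the stopping time and the training window

$$T=\inf\{t:\bar L(W^{(t)})\le d^{-p}\},\qquad \mathcal T=\{t\le T:\|\theta^{(t)}\|\ge d^{-p}\}.$$

The window contains every $t\le T$ with loss at most $L_0/2$, since then $\|\theta\|\ge1/(4\sqrt d)$.

Let $\mathsf m_1\approx0.455$ and $\mathsf m_2\approx0.133$ be the medians of $Z^2$ and $Z^2Z'^2$, for independent standard Gaussians $Z,Z'$. Put

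$$R_k^*=\frac{2\log d}{\mathsf m_1}\quad(k=1,D),\qquad R_k^*=\frac{4\log^2d}{\mathsf m_2}\quad(1<k<D).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

1. *Fix $\beta\in[0,1)$. For large exponents, SGD+M satisfies w.h.p. $T\le\eta^{-3/2}$ and*
$$(1-o(1))R_k^*\le R^{\rm SGDM}_{{\rm med},k}(t)\le O(R_k^*)\qquad\text{for all }k\text{ and all }t\in\mathcal T.$$
*Moreover, $R^{\rm SGDM}_{{\rm med},k}(T)/R_k^*\to1$ in probability.*

2. *Fix $\beta_1\in[0,1)$. Under (N1), or under (N3) with $D=2$, fix any $\beta_2\in[\beta_1^2,1)$. Under (N2), let $\beta_2=1-d^{-\kappa}$ for a sufficiently large constant $\kappa$. For large exponents, Adam satisfies w.h.p.*
$$R^{\rm Adam}_{{\rm med},k}(t)\le1+d^{-p}\qquad\text{for all }k\text{ and all }t\in\mathcal T\text{ with }t\le d^q/\eta.$$
*This holds even with the minimum in place of the median. If $\Sigma=I$ and $q\ge q_0(D,K,p)$, then also $T\le d^q/\eta$, so the bound covers all of $\mathcal T$.*

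Both parts can use the same initialization and learning rate. In particular, the gap appears at equal loss.

**Corollary 1.** *In the setting of Theorem 1, let $\Sigma=I$ and $q\ge q_0$. W.h.p., whenever an SGD+M iterate $t$ and an Adam iterate $t'$ occur by their respective stopping times and have the same loss, at most $L_0/2$,*
$$R^{\rm SGDM}_{{\rm med},k}(t)\ge(1-o(1))\,R_k^*\,R^{\rm Adam}_{{\rm med},k}(t')\qquad\text{for all }k.$$

The restriction to $D=2$ under (N3) cannot be removed.

**Theorem 2.** *There is an absolute constant $\Delta>0$ with the following property. Let $D=3$, let $d$ be even, and suppose Assumption 2 and (N3) hold. Let the first half of the entries of $A$ equal $1$ and the second half equal $(1+\Delta)/(1-\Delta)$. Fix $0\le\beta_1\le\beta_2<1$ and any $0<a\le\Delta^2/400$. For large exponents, with probability $1-o(1)$, Adam reaches loss at most $ad$, and at the first such step*
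$$R^{\rm Adam}_{{\rm med},1}\ge1+\Delta^2/100.$$

Appendix A outlines the argument. Appendices B–D contain the proofs.

## 5 The rank-one structure and the role of noise

Both algorithms make the layers nearly rank one. For SGD+M, the hidden singular vectors are uniformly random, and their largest coordinates produce the logarithms. For Adam under (N1) or (N2), we show that, after flipping the signs of some hidden units, all rows of $W_1$ nearly agree. All entries of $W_2,\dots,W_D$ are then close to a single scalar.

Noise makes Adam's mean step a continuous function of a unit's feature, so units with similar features move together. With exact gradients the step is a sign, which is discontinuous. At depth three the trajectory can reach the discontinuity and remain on it. Tiny differences left by the initialization then send different units in opposite directions.

## 6 Conclusion and future work

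The separation of [JML23] holds at every fixed depth and at batch size one, while its noiseless version can fail at depth three. Our exponents $\alpha,\gamma,\gamma',\kappa$ are large and unoptimized, whereas [JML23] gives explicit ones in its regime. For correlated inputs we prove uniformity for Adam but no convergence time. Equal initialization scales across layers, vector outputs and nonlinear activations are not covered.

## A Proof sketch of Theorem 1 and common estimates

For SGD+M, near conservation of the imbalance gives convergence and rank-one features. Rotation invariance then determines the statistic.

For Adam, we average over blocks of steps and obtain a deterministic recursion. In a first phase the layers align one after another, starting from the input, and no entry of any $b_k$ changes sign. In a second phase the hidden units move together and the loss decreases.

Both proofs use two events. Let $\pi_k=\sigma_{k+1}\cdots\sigma_D$, and let ${\rm sv}_i$ denote singular values, with ${\rm sv}_{\min}(W_D)=\|W_D\|$. First, w.h.p.,

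$$d^{-3}\sigma_k\le{\rm sv}_{\min}(W_k^{(0)})\le\|W_k^{(0)}\|\le d\sigma_k,\qquad |b_{k,i}^{(0)}|\ge d^{-2D}\pi_k.\tag{2}$$

The upper bound is standard. The lower bounds follow from $\mathbb P(|Z|\le d^{-2})\le d^{-2}$ and a union bound. Indeed, the least singular value of a square matrix is at least $d^{-1/2}$ times the least distance from a row to the span of the other rows. Each such distance has the law of $\sigma_k|Z|$. Also, given $b_{k+1}$, the entry $b_{k,i}$ has the law of $\sigma_{k+1}\|b_{k+1}\|Z$.

Second, w.h.p. $\|\tilde\Sigma_t\|+\|\tilde A_t\|=O^*(1)$ for all $t\le\eta^{-3/2}$. This follows from Gaussian tails under (N1) and from boundedness under (N2). Under (N3), Chebyshev's inequality shows that all entrywise errors are at most $\eta^{1/8}$, except with probability $2d^2\eta^{1/4}$.

All pathwise estimates below are made on these two events.

## B Analysis of SGD+M

Define the imbalance $\Lambda_k(W)=W_{k+1}^\top W_{k+1}-W_kW_k^\top$.

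**Lemma 1.** *Suppose $\|\Lambda_k(W)-\Lambda_k(W^{(0)})\|\le\sigma_1^2$ for all $k$, and $\bar L(W)\le L_0+2$. Then $\|b_1\|\ge\sigma_1^{D-1}$, and for all $k\ge1$ we have $\|W_k\|=O^*(1)$ and ${\rm sv}_2(F_k)=O^*(\delta)$.*

**Lemma 2.** *W.h.p., the hypotheses of Lemma 1 hold at every step $t\le\eta^{-3/2}$, and $T\le\eta^{-3/2}$.*

### B.1 Proof of the SGD+M part of Theorem 1

Let $Q_1,\dots,Q_{D-1}$ be independent Haar orthogonal matrices, and put $Q_0=I$ and $Q_D=1$. The map $W_k\mapsto Q_kW_kQ_{k-1}^\top$ preserves $\theta$ and the law of the initialization, and it commutes with SGD+M. The rotated trajectory thus has the original law, and it has the same $T$ and $\mathcal T$. We condition on an unrotated trajectory satisfying Lemma 2 and use only the randomness of the $Q_k$.

Fix $t\in\mathcal T$. Since $\theta=F_k^\top b_k$, Lemma 1 gives $\|F_k\Sigma^{1/2}\|=\Omega^*(1)$. For $k\ge1$ this matrix is within $O^*(\delta)$ of rank one. By (1), the square roots of the diagonal entries in layer $k$ are proportional to

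$$|X_i|\,(|X_j'|+o(1)),$$

where $X$ and $X'$ are uniform on the sphere of radius $\sqrt d$. The first factor is absent for $k=D$. The second is absent for $k=1$, because $\Sigma_{jj}=1$.

Write $X=\sqrt d\,Z/\|Z\|$ with $Z\sim\mathcal N(0,I)$, and put $\epsilon_d=(\log d)^{-1/2}$. Each of the following fails with negligible probability:

- $\|Z\|^2=(1+o(1))d$, by chi-squared concentration.
- The empirical distribution function of the $Z_i$ is within $d^{-1/4}$ of the Gaussian one, by the Dvoretzky–Kiefer–Wolfowitz inequality.
- $\max_iZ_i^2\ge(2-\epsilon_d)\log d$. The failure probability is at most $\exp(-\Omega(d^{\epsilon_d/2}/\sqrt{\log d}))$.

The same holds for $X'$, and a union bound covers all $t\in\mathcal T$. The empirical law of the pairs $(X_i,X'_j)$ is the product of the two empirical laws. Hence the normalized median is $\mathsf m_1+o(1)$ in an outer layer and $\mathsf m_2+o(1)$ in an inner layer. This proves the lower bound.

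Finally, $\mathbb P(\max_iZ_i^2>2(1+a)\log d)\le d^{-a}$. Taking $a=2\gamma$ gives the upper bound on all of $\mathcal T$. Taking $a=\epsilon_d$ at the single time $T$ gives the limit. ∎

### B.2 Proof of Lemma 1

For $k\ge2$,

$$W_k^\top W_k\succeq\Lambda_{k-1}(W)\succeq W_k^{(0)\top}W_k^{(0)}-2d^2\sigma_{k-1}^2I.$$

Compare the least eigenvalues when $k<D$ and the largest when $k=D$. By (2), ${\rm sv}_{\min}(W_k)\ge\sigma_1$ for large $\alpha$. This gives the bound on $b_1$.

Put $\varepsilon=3d^2\delta^2$, so that $\|\Lambda_k\|\le\varepsilon$, and put $w=\|W_D\|$. Since $W_D$ has rank one, Weyl's inequality gives ${\rm sv}_2(W_k)^2\le D\varepsilon$ and $|\|W_k\|^2-w^2|\le D\varepsilon$. Replacing $W_kW_k^\top$ by $W_{k+1}^\top W_{k+1}-\Lambda_k$ inductively gives

$$F_kF_k^\top=(W_kW_k^\top)^k+O\big(\varepsilon(1+w)^{2k-2}\big).$$

At $k=D$ this shows $w=O(1+\|\theta\|)=O^*(1)$. Finally, ${\rm sv}_2(F_k)\le\|W_k\cdots W_2\|\,{\rm sv}_2(W_1)=O^*(\delta)$. ∎

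### B.3 Proof of Lemma 2

Stop the process at step $\eta^{-3/2}$, or earlier if some $\|W_k\|$ exceeds twice the bound of Lemma 1. Put $\eta'=\eta/(1-\beta)$. The usual auxiliary sequence for momentum, $Y_t=W^{(t)}-\eta'\beta u_{t-1}$, satisfies

$$Y_{t+1}=Y_t-\eta'g_t,\qquad Y_t=W^{(t)}+O^*(\eta).$$

By (1), the layer gradients of any batch satisfy $W_{k+1}^\top g_{k+1}=g_kW_k^\top$. The derivative of $\Lambda_k$ in the direction of a batch gradient therefore vanishes. So $\Lambda_k(Y_t)$ changes by $O^*(\eta^2)$ per step, and

$$\|\Lambda_k(W^{(t)})-\Lambda_k(W^{(0)})\|=O^*(\eta^{1/2})\le\sigma_1^2.$$

Expanding $\bar L(Y_t)$ in the same way gives

$$\bar L(W^{(t)})+\eta'\sum_{r<t}\|\nabla\bar L(W^{(r)})\|_F^2=\bar L(W^{(0)})+\mathcal M_t+O^*(\eta^{1/2}).$$

Here $\mathcal M$ is a stopped martingale whose increments have second moment $O^*(\eta^2)$. By Doob's inequality, the right side stays below $L_0+2$ w.h.p. Lemma 1 then rules out early stopping.

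Before $T$, the squared gradient norm is at least $\|b_1\|^2\|E\|^2=\Omega^*(\sigma_1^{2D})$. The last display therefore forces $T=O^*(\sigma_1^{-2D}/\eta)$, which is below $\eta^{-3/2}$ for large $\gamma$. ∎

## C Analysis of Adam

This appendix treats (N1) and (N2). The next three paragraphs also apply under (N3).

**Signs.** Negating the incoming and outgoing weights of a hidden unit commutes with Adam and preserves $\theta$ and the Hessian diagonal. We may therefore assume that every $b_{k,i}^{(0)}$ is positive.

**Finite memory.** Let $H=\lceil\log^2d/(1-\beta_2)\rceil$. For $g=(g_0,\dots,g_{H-1})$ define

$$m(g)=(1-\beta_1)\sum_r\beta_1^rg_r,\qquad |g|_\beta^2=(1-\beta_2)\sum_r\beta_2^rg_r^2,\qquad U_\xi(g)=\frac{m(g)}{|g|_\beta+\xi},$$

with $0/0=0$. Since $\beta_1^2\le\beta_2$, Cauchy–Schwarz gives $|m(g)|\le H|g|_\beta$. Consequently

$$|U_\xi|\le H,\qquad |U_{\xi'}(g')-U_\xi(g)|\le H\,\frac{2|g-g'|_\beta+|\xi-\xi'|}{|g|_\beta+\xi}.\tag{3}$$

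Without truncation, Cauchy–Schwarz bounds step $t$ by $\eta_t\sqrt{(t+1)/(1-\beta_2)}$. So all weights and gradients are polynomially bounded over our horizon. As $\beta_2^{H/2}$ is negligible and $\xi$ is a power of $d$, each step equals $-\eta_tU_\xi$ of the last $H$ gradients, up to a negligible error. In particular, it is at most $V\eta$, where $V=2H/(1-\beta_1)$. Also, $\eta_t/\eta-1$ is negligible for $t\ge H$.

**Blocks.** Measure time by $s=\eta t$. Let $N=\lceil\eta^{-1/2}\rceil$ and $h=N\eta$. Times below lie on the grid $h\mathbb N$, and the *velocity* of $X$ is $\partial X(s)=(X(s+h)-X(s))/h$. Let $S$ be the last grid time not exceeding $\min\{\eta T,d^q\}$.

We will use small quantities $s_*,\vartheta,\epsilon$. They are chosen in that order, followed by $1-\beta_2$ under (N2), then $\delta$, and finally $\eta$ and $\xi$. Each is a negative power of $d$, as small as needed given its predecessors, and $s_*$ is rounded to the grid. In particular, $2V\le\delta^{-1/4}$ and $\delta^{1/4}\le\epsilon^6$. Put $\nu=\sigma_1^D$.

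Let $\mathcal R=\{\theta:d^{-p}\le\bar L(\theta)\le L_0+1\}$. For $\theta\in\mathcal R$ and $u\ne0$, let $\chi=\langle u,G_t(\theta)\rangle$, and let $\boldsymbol\chi$ consist of $H$ independent copies of $\chi$. Define

$$\Psi(u,\theta)=\mathbb E\,U_0(\boldsymbol\chi)\ \text{ under (N1)},\qquad \Psi(u,\theta)=\frac{\mathbb E\chi}{\sqrt{\mathbb E\chi^2}}\ \text{ under (N2)}.$$

This depends on $u$ only through its direction.

**Lemma 3 (Mean step).** *There is $M=d^{C(K,p)}$ such that, for $\theta\in\mathcal R$ and unit vectors $u,u'$:*

*(i) $\Psi(u,\theta)=a\langle u,E\rangle$ for some $a=a(u,\theta)\in[1/M,M]$;*

*(ii) $|\Psi(u,\theta)-\Psi(u',\theta)|\le M\|u-u'\|^{1/3}$.*

**Lemma 4 (Averaging).** *W.h.p., at every time $s\le d^q$ with $\theta\in\mathcal R$, every coordinate with $b_{k,i}\|f_{k-1,j}\|\ge\nu$ satisfies*
$$\partial W_k[i,j]=-\Psi(f_{k-1,j},\theta)+O(\epsilon^6).\tag{4}$$

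The remaining lemmas are deterministic consequences of this event. Put $s_0=0$ and $s_k=\delta^{-1/2}\sigma_k$, and define the convex cone

$$\mathcal C=\{u:\langle u,A\rangle\ge\|u\|\|A\|/(9M^2)\}.$$

**Lemma 5 (First phase).** *We have $S\ge s_*$, and for all $s\le s_*$:*

*(a) $b_{k,i}\ge\frac12d^{-2D}\pi_k$ for all $k,i$, and all weights are $O^*(s+\delta^{1/4})$;*

*(b) if $s\ge s_1$, the rows of $W_1$ lie in $\mathcal C$ and have norm $\Omega^*(s)$;*

*(c) if $k\ge2$ and $s\ge s_k$, all entries of $W_k$ are $\Omega^*(s)$;*

*(d) equation (4) holds in layer $k$ if $s\ge s_{k-1}$.*

*Moreover, $L_0-\bar L(s_*)=\Omega^*(1)$. Neither $s_*$ nor the hidden exponents depend on $q$.*

Let $z$ be the first row of $W_1$, let $c=W_2[1,1]$, and let $\lambda=|dc|^{D-1}$.

**Lemma 6 (Second phase).** *For all $s\le S$, all weights are $O^*(1)$, and*
$$W_1[i,:]=z+O^*(\epsilon^6),\qquad W_k[i,j]=c+O^*(\epsilon)\ \ (k\ge2),\qquad\theta=\lambda z+O^*(\epsilon).\tag{5}$$
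*For $s_*\le s\le S$, both $c$ and $\|z\|$ are $\Omega^*(1)$. For $s_*\le s<S$, equation (4) holds in all layers, and*
$$\partial c=-\Psi(z,\theta)+O^*(\epsilon),\qquad\partial\bar L\le-\lambda d^{-K-p}/M.\tag{6}$$

**Lemma 7 (Convergence).** *If $\Sigma=I$ and $q\ge q_0(D,K,p)$, then $\eta T\le d^q$.*

### C.1 Proof of the Adam part of Theorem 1 under (N1) and (N2)

Weights move by at most $Vh$ within a block, so (5) holds at every step $t\le\min\{T,d^q/\eta\}$. If $t\in\mathcal T$, then $\|\theta\|\ge d^{-p}$ and the upper bound on the weights force $|c|,\|z\|=\Omega^*(1)$. For $1\le k<D$, it follows that

$$b_{k,i}=d^{D-k-1}c^{D-k}(1+O^*(\epsilon)),\qquad\|f_{k,j}\|_\Sigma=|dc|^{k-1}\|z\|_\Sigma(1+O^*(\epsilon)).$$

Also $b_D=1$ and $\|f_{0,j}\|_\Sigma=1$. By (1), any two diagonal entries in one layer have ratio $1+O^*(\epsilon)\le1+d^{-p}$. Lemma 7 gives the final claim. ∎

### C.2 Proof of Lemma 3

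Under (N2), for unit $u$ we have $d^{-K-p}/B\le\mathbb E\chi^2=O^*(1)$. The mean $\mathbb E\chi=\langle u,E\rangle$ is linear in $u$, and $\sqrt{\mathbb E\chi^2}$ is a norm in $u$. Both claims follow.

Under (N1), the feature $\langle u,x\rangle$ and the residual $\langle\theta,x\rangle-y$ are jointly Gaussian. Their standard deviations are both $\Omega^*(1)$ and $O^*(1)$, and their covariance is $\langle u,E\rangle$. Since $U_0$ is scale invariant, normalize both variances to one. Call the correlation $\rho$; by symmetry assume $\rho\ge0$. Then $\chi$ has the law of

$$\frac1B\sum_{l\le B}\Big(\frac{1+\rho}2Z_l^2-\frac{1-\rho}2Z_l'^2\Big)$$

for independent standard Gaussians. Condition on all of them except $Z_1$. The density of $Z_1^2$ is decreasing, so

$$\mathbb P(|\chi|\le w)\le\mathbb P(Z_1^2\le4Bw)\le2\sqrt{Bw}.\tag{7}$$

Now let $\rho<1$, and let $P$ be the batch mean of the squared feature. Given $P$, the variable $\chi$ is Gaussian with mean $\rho P$ and variance $(1-\rho^2)P/B$. The ratio of its densities at $w$ and $-w$ is $\exp(2B\rho w/(1-\rho^2))$, which does not depend on $P$. Thus

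$$\mathbb E\big[\chi\,\big|\,|\chi|\big]=|\chi|\tanh\frac{B\rho|\chi|}{1-\rho^2}.$$

The denominator of $U_0$ depends only on the absolute values. Conditioning on them gives

$$\Psi=(1-\beta_1)\sum_{r<H}\beta_1^r\,\mathbb E\left[\frac{|\chi_r|}{|\boldsymbol\chi|_\beta}\tanh\frac{B\rho|\chi_r|}{1-\rho^2}\right].$$

For $\rho=1$ the same formula holds with $\tanh$ replaced by $1$.

All terms are nonnegative. By (7) and $\mathbb E\chi^2\le3$, with probability at least $1/2$ we have both $|\chi_0|\ge1/(64B)$ and $|\boldsymbol\chi|_\beta\le4$. The term $r=0$ therefore gives $\Psi=\Omega^*(\rho)$. For the upper bound $\Psi=O^*(\rho)$, use $\tanh w\le w$ when $\rho\le1/2$ and $|U_0|\le H$ otherwise. Here $H=O(\log^2d)$. This proves (i).

For (ii), use the same batches for $u$ and $u'$. By (3) and (7), for every $w>0$,

$$|\Psi(u,\theta)-\Psi(u',\theta)|=O^*\big(\|u-u'\|/w+\sqrt w\big).$$

Take $w=\|u-u'\|^{2/3}$. All exponents in this proof depend only on $K$ and $p$. ∎

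### C.3 Proof of Lemma 4

Condition on the history at the start of a block, and fix a coordinate. Freeze $\theta$, $a=b_{k,i}\|f_{k-1,j}\|\ge\nu$ and $u=f_{k-1,j}/\|f_{k-1,j}\|$ at their starting values. The variables $\chi_t=\langle u,G_t(\theta)\rangle$ in the block are i.i.d. Let $\boldsymbol\chi_t$ collect the last $H$ of them.

The weights are $O(Vd^q)$ and move by at most $Vh$ in the block. So the actual gradient satisfies $|g_t/a-\chi_t|\le d^{C'}h$, with $C'$ independent of $\gamma$ and $\gamma'$.

The first $H$ steps contribute at most $VH/N=o(\epsilon^6)$ to the velocity. For later steps use $U_\xi(g)=U_{\xi/a}(g/a)$ and (3). These show that the step is $-\eta(U_0(\boldsymbol\chi_t)+o(\epsilon^6))$, unless $|\boldsymbol\chi_t|_\beta\le\sqrt{h+\xi}$. Call such a step exceptional. Its error is at most $2V\eta$.

The values $U_0(\boldsymbol\chi_t)$ and the indicators of exceptional steps are bounded by $H$. Each sequence is i.i.d. along every residue class modulo $H$. By Hoeffding's inequality, their block averages are within $\epsilon^6/V$ of their means, except with negligible probability. It remains to show

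$$\mathbb P\big(|\boldsymbol\chi|_\beta\le\sqrt{h+\xi}\big)\le\epsilon^6/V,\qquad|\mathbb EU_0(\boldsymbol\chi)-\Psi|\le\epsilon^6.$$

Under (N1), these follow from (7) and the definition of $\Psi$.

Under (N2), $|\boldsymbol\chi|_\beta^2$ is a weighted sum of independent variables of size $O^*(1)$. The squared weights sum to at most $d^{-\kappa}$. By Hoeffding's inequality, it is within $d^{-\kappa/3}$ of $\mathbb E\chi^2=\Omega^*(1)$, except with negligible probability. This gives the first bound. Since $m(\boldsymbol\chi)=O^*(1)$ has mean $(1-\beta_1^H)\mathbb E\chi$, it also gives $\mathbb EU_0=\Psi+O^*(d^{-\kappa/3})$.

A union bound over the polynomially many blocks and coordinates finishes the proof. ∎

### C.4 Proof of Lemma 5

We induct on $s$. Choose $s_*$ so small that the weight bound in (a) implies

$$\|\Sigma\theta\|\le\|A\|/(20M^2),\qquad|\bar L-L_0|\le1/4,$$

also between grid times. Since $L_0\ge1/2$, we then have $\theta\in\mathcal R$, and $T$ has not been reached.

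Statements (a)–(c) at a given time imply (d) at that time. Indeed, for $k\ge2$ and $s\ge s_{k-1}$, the vector $f_{k-1,j}$ is a positive combination of rows of $W_1$. It lies in $\mathcal C$ and has norm $\Omega^*(s_1^{k-1})$. Thus $b_{k,i}\|f_{k-1,j}\|=\Omega^*(\sigma_1^{D-1})\ge\nu$, and this also holds for $k=1$.

Suppose the lemma holds before time $s$. By (4) and Lemma 3(i), each row of $W_1$ has had velocity

$$w={\rm diag}(a_j)(A-\Sigma\theta)+O(\sqrt d\,\epsilon^6),\qquad a_j\in[1/M,M].$$

So $\langle w,A\rangle\ge\|A\|^2/(2M)$ and $\|w\|\le2M\|A\|$. The initial row has norm at most $d\delta^{1/2}s_1$, and $\|A\|=\Omega^*(1)$. Summing the velocities proves (b).

Now let $k\ge2$. Until the first grid time at or after $s_{k-1}$, an entry of $W_k$ moves by at most $2Vs_{k-1}\le\delta^{1/4}\sigma_k$. After that, its velocity is both $\Omega^*(1)$ and $O^*(1)$, because every unit $u\in\mathcal C$ satisfies

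$$-\langle u,E\rangle\ge\big(\tfrac19-\tfrac1{20}\big)\|A\|/M^2.$$

As $\sigma_k=\delta^{1/2}s_k$, this proves (c) and the weight bound in (a). The resulting exponents come from Lemma 3 and do not grow during the induction. We also obtain

$$W_k(s)\ge W_k^{(0)}-\delta^{1/4}\sigma_k\quad\text{entrywise, for }k\ge2.\tag{8}$$

We bound $b_k(s)$ by downward induction from $b_D=1$, using $b_k=W_{k+1}^\top b_{k+1}$.

- If $s\ge s_{k+1}$, all entries of $W_{k+1}$ exceed $\sigma_{k+1}$ by (c). The bound for $b_{k+1}$ gives the one for $b_k$.
- If $s<s_{k+1}$, each layer $l\ge k+2$ has moved by at most $\delta^{1/4}\sigma_l$ per entry. Hence $b_{k+1}(s)=b_{k+1}^{(0)}+O^*(\delta^{1/4}\pi_{k+1})$. Since $b_{k+1}(s)$ is positive, (8) gives $b_{k,i}(s)\ge b_{k,i}^{(0)}-O^*(\delta^{1/4}\pi_k)$. Now apply (2).

This completes the induction. At time $s_*$, the vector $\theta$ lies in $\mathcal C$ and has norm $\Omega^*(s_*^D)$. Therefore $L_0-\bar L=\langle\theta,A-\frac12\Sigma\theta\rangle=\Omega^*(1)$. ∎

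### C.5 Proof of Lemma 6

Call a time $s\ge s_*$ *regular* if $\bar L(s)\le\bar L(s_*)$, and $\|z\|$ and all entries of $W_2,\dots,W_D$ are at least $\vartheta$. By Lemma 5, $s_*$ is regular. Suppose that (5) holds before some $s\le S$, and that all times in $[s_*,s)$ are regular. At those regular times Lemma 4 applies to every coordinate, because $b_{k,i}\|f_{k-1,j}\|\ge\vartheta^D/2\ge\nu$.

*The weights stay synchronized.* Equation (4) has held for $W_1$ since time $0$, and for all layers since time $\epsilon^3$. Hence all weights are $O^*(1)$. For $k=1$ its main term does not depend on the row. This gives the first estimate in (5).

Up to time $\epsilon^3$, all weights are $O^*(\epsilon^3)$. Afterwards $\|z\|=\Omega^*(\epsilon^3)$, and each $f_{k,j}$ with $k\ge1$ is a positive multiple of a convex combination of rows of $W_1$. Its direction is therefore within $O^*(\epsilon^3)$ of that of $z$. By Lemma 3(ii), every entry of $W_2,\dots,W_D$ has velocity $-\Psi(z,\theta)+O^*(\epsilon)$. Summing over a time of at most $d^q$ gives the second estimate in (5), and the third follows. None of these exponents depends on $\vartheta$.

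*The loss decreases.* At a regular time before $S$, Taylor expansion and (4) give

$$\partial\bar L=-\sum_{k,i,j}b_{k,i}\langle f_{k-1,j},E\rangle\Psi(f_{k-1,j},\theta)+O^*(\epsilon^6).$$

Every summand is nonnegative by Lemma 3(i). Keep those with $k=1$. We have $\sum_ib_{1,i}=\lambda+O^*(\epsilon)$ and $\|E\|^2\ge2d^{-K}\bar L\ge2d^{-K-p}$. Since $\epsilon$ is chosen after $\vartheta$, this proves (6).

*Time $s$ is regular if $s\ge s_*$.* We now know that $\bar L(s)\le\bar L(s_*)$. Hence $\|A\|\|\theta\|\ge L_0-\bar L=\Omega^*(1)$. By (5) and the upper bound on the weights, $|c|,\|z\|\ge d^{-C}$, with $C$ independent of $\vartheta$. The sign of $c$ cannot change within one block. Taking $\vartheta\le d^{-C}/2$ closes the induction. ∎

### C.6 Proof of Lemma 7

We need a lower bound on $c$ whose exponent does not depend on $q$. With $\Sigma=I$, Lemmas 3, 5 and 6 give

$$\partial z_j=-a_j(\lambda z_j-A_j)+O^*(\epsilon),\qquad\partial c=-a_0\frac{\langle z,\lambda z-A\rangle}{\|z\|}+O^*(\epsilon),$$

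with time-dependent $a_j\in[1/M,M]$. The first equation holds from time $0$ and the second from $s_*$. By changing the signs of pairs $(z_j,A_j)$, assume $A_j\ge0$.

Whenever $z_j\le0$, its velocity is at least $-O^*(\epsilon)$. Summing from the last time it was positive, or from time $0$, gives $z_j\ge-O^*(\epsilon)$ throughout. Thus $\partial z_j\le MA_j+O^*(\epsilon)$, and $z_j(s_*)\le MA_j+O^*(\epsilon)$.

Put $c_0=\min\{c(s_*),1/(dM)\}$, and define the nonincreasing quantities

$$\underline c(s)=\min\Big\{c_0,\min_{s_*\le s'\le s}c(s')\Big\},\qquad\underline\lambda=(d\underline c)^{D-1}\le1/M.$$

We claim that $z_j\le A_j/\underline\lambda+O^*(\epsilon)$ on $[s_*,S]$. This holds at $s_*$. The barrier $A_j/\underline\lambda$ never decreases, and above it we have $\lambda z_j\ge A_j$, so $\partial z_j\le O^*(\epsilon)$. Summing from the last crossing proves the claim.

If $\underline c$ decreases during a block, then $c\le\underline c+\epsilon$ at its start. Since $\underline c=\Omega^*(1)$, the claim gives $\lambda z_j-A_j\le O^*(\epsilon)$ for all $j$. Together with $z_j\ge-O^*(\epsilon)$, this yields $\langle z,\lambda z-A\rangle\le O^*(\epsilon)$. Hence $\partial\underline c\ge-O^*(\epsilon)$ in every block, and $c\ge c_0/2$ on $[s_*,S]$.

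Now (6) gives

$$S-s_*\le L_0Md^{K+p}(dc_0/2)^{1-D}\le d^{q_0-1},$$

where $q_0$ is independent of $q$ by Lemma 5. For $q\ge q_0$ we have $S+h<d^q$. The definition of $S$ then gives $\eta T<S+h$. ∎

## D Analysis of Adam with vanishing noise

Assume (N3), and keep the sign convention, the grid and $\nu=\sigma_1^D$ from Appendix C. Within a block, a batch gradient differs from the exact gradient at the start by at most $d^{C'}(h+\eta^{1/8})$, with $C'$ independent of $\gamma,\gamma'$. Applying (3) with a constant vector gives the following.

> **Sign rule.** A coordinate whose exact gradient $g$ satisfies $|g|\ge\nu^2$ has velocity $-\operatorname{sign}(g)+O(\nu)$.

As long as all $E_l\le-\nu$, the induction of Section C.4 applies with the positive orthant in place of $\mathcal C$ and the sign rule in place of (4). Indeed, from time $s_{k-1}$ on, every gradient in layer $k$ is at most $-\nu\,\Omega^*(\sigma_1^{D-1})\le-\nu^2$. So that layer has velocity $1+O(\nu)$, and the proof that $b_k$ stays positive is unchanged. Thus

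$$\text{every weight equals }s+O^*(\delta^{1/4})\text{ until some }E_l\text{ exceeds }-\nu.\tag{9}$$

### D.1 Proof of the Adam part of Theorem 1 under (N3)

Here $D=2$. We show by induction that, for $1/d\le s\le S$,

$$W_2[i]=s+O^*(\delta^{1/4}),\qquad W_1[i,l]=\min\{s,A_l/(ds)\}+O^*(\delta^{1/4}).\tag{10}$$

Equation (9) starts the induction. At earlier times, (10) gives $E_l=-(A_l-ds^2)_++O^*(\delta^{1/4})$. The entries of $W_1$ are $\Omega^*(1)$ and $\|E\|^2\ge2d^{-p}$, so $\langle W_1[i,:],E\rangle\le-\Omega^*(1)$. The sign rule proves the first estimate, with an exponent independent of the induction hypothesis.

The batch gradients of $W_1[i,l]$ and $W_1[1,l]$ therefore agree up to the factor $W_2[i]/W_2[1]=1+O^*(\delta^{1/4})$. By (3), their steps differ by $\eta\,O^*(\delta^{1/4})$. So all rows equal the first row $z$ up to $O^*(\delta^{1/4})$, and $E_l=dsz_l-A_l+O^*(\delta^{1/4})$.

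By the sign rule, $z_l$ moves toward the curve $A_l/(ds)$ at speed $1+O(\nu)$ whenever it is outside a band of width $O^*(\delta^{1/4})$ around it. It follows the line $s$ until it meets this band near $s=\sqrt{A_l/d}$. From that time the curve has slope in $[-1,0]$, so $z_l$ tracks it. This proves (10).

The formula for $E_l$ gives $\eta T\le1$. On $\mathcal T$ we have $s=\Omega^*(1)$. Equations (1), (9) and (10) then bound the ratio of any two diagonal entries in a layer by $1+O^*(\delta^{1/4})\le1+d^{-p}$. ∎

### D.2 Proof of Theorem 2

**Step 0: a speed bound.** We follow the argument of [XL24, Lemma 4.2]. Put $\tilde v_t=v_t+\xi^2$, with zero moments at negative times. Jensen's inequality and $g_t^2\le(\tilde v_t-\beta_2\tilde v_{t-1})/(1-\beta_2)$ give

$$m_t^2\le\frac{1-\beta_1}{1-\beta_2}\Big(\tilde v_t-(\beta_2-\beta_1)\sum_{r\ge1}\beta_1^{r-1}\tilde v_{t-r}\Big).$$

Using $w\ge1+\log w$, we get $m_t^2/\tilde v_t\le1+C_\beta\sum_{r\ge1}\beta_1^{r-1}\log(\tilde v_t/\tilde v_{t-r})$ for a constant $C_\beta\ge0$. Over a block the logarithms telescope to $O(\log d)$. Hence every velocity is at most $1+o(1)$ in absolute value.

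Multiply the weights and time by $d^{2/3}$. Velocities are unchanged, and now $\theta_l=d^{-2}\sum_{i,j}W_3[i]W_2[i,j]W_1[j,l]$. Write the new time as $1+\tau$. We follow the trajectory up to an arbitrary fixed $\tau_1\in(0.9\Delta,\Delta)$. Constants in $O(\cdot)$ below are absolute, and $\Delta$ is small. A pair $(u,u')$ denotes the vector with those values on the two halves of the coordinates.

By (9), all weights are $1+O^*(\delta^{1/4})$ when the first half of $E$ approaches zero, at $\tau=O^*(\delta^{1/4})$. By the speed bound they remain $1+O(\Delta)$. So $E_l=O(\Delta)$ and

$$\partial\theta_l=\bar v_{1,l}+\bar v_2+\bar v_3+O(\Delta),\tag{11}$$

where the three terms are the mean velocities of column $l$ of $W_1$, of $W_2$ and of $W_3$. The gradients in column $j$ of $W_2$ and in entry $i$ of $W_3$ are positive multiples of

$$X_j=\langle W_1[j,:],E\rangle\qquad\text{and}\qquad Y_i=\sum_jW_2[i,j]X_j.$$

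**Step 1: overshoot.** Initially all $X_j\le-\Delta d/2$, and they change at rate $O(d)$. For a constant time, therefore, $\bar v_2,\bar v_3=1+o(1)$, and (11) gives $\partial\theta_l\ge1/2$. Each $E_l$ in the first half crosses $[-\nu,\nu]$ in time $O(\nu)$.

Let $z$ be the first row of $W_1-W_1^{(0)}$, and put $\ell=\langle z,E\rangle$. While $E\ge\nu$ on the first half and $E\le-\nu$ on the second, the sign rule gives

$$W_1[j,:]=z+W_1^{(0)}[j,:]+O^*(\nu),\qquad z=(1-\tau,1+\tau)+O^*(\delta^{1/4}).\tag{12}$$

In particular, $\theta$ is within $O^*(\sigma_1)$ of a multiple of $z$, and $X_j=\ell+o(1)$.

While $\ell\le-1$, all entries of $W_2$ and $W_3$ equal $1+\tau+o(1)$, and every $E_l$ increases. Then $E=(\tau,3\tau-2\Delta)+O(\Delta^2)$ entrywise, and $\ell/d=2\tau-\Delta+O(\Delta^2)$. So the sign pattern persists until $\ell$ reaches $-1$, at a time $\tau_0=\Delta/2+O(\Delta^2)$.

**Step 2: the trajectory stays near $\ell=0$.** We continue as long as the sign pattern holds with $|E_l|\ge(\Delta-\tau_1)/2$. Let $\hat\sigma=d^{2/3}\sigma_1$. Let $\zeta_j\in\mathbb R^2$ be the projection of $W_1^{(0)}[j,:]/\hat\sigma$ onto the plane of vectors that are constant on each half, in orthonormal coordinates. The $\zeta_j$ are independent standard Gaussians, since our sign flips depend only on the upper layers. With probability $1-o(1)$, the empirical averages used below converge, and the frequencies of half-planes converge uniformly.

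The vector $E$ is within $O^*(\delta^{1/4})$ of that plane. Let $n$ be the direction of its projection, and put $\omega=\ell/(\hat\sigma\|E\|)$. By (12),

$$\frac{X_j}{\hat\sigma\|E\|}=\omega+\langle\zeta_j,n\rangle+o(1),\qquad\frac{Y_i}{d\hat\sigma\|E\|}=(1+O(\Delta))\omega+\Gamma_i+o(1),$$

where $\Gamma_i=\frac1d\sum_jW_2[i,j]\langle\zeta_j,n\rangle=O(\Delta)$.

Let $\Phi$ be the Gaussian distribution function. A fraction $\Phi(\omega)+o(1)$ of the columns of $W_2$ move down at speed $1+o(1)$, and $\bar v_2=1-2\Phi(\omega)+o(1)$. The two halves of $W_1$ move in opposite directions, so (11) gives

$$\partial\ell=d\,(\bar v_2+\bar v_3+O(\Delta)).\tag{13}$$

For any constant $\omega_0$, the same formula holds for $\ell-\omega_0\hat\sigma\|E\|$. While $\omega$ is bounded, one block changes it by $o(1)$.

Take a large absolute constant $C$. If $\omega\ge C\Delta$, then all $Y_i$ are positive and $\partial\ell\le-d/2$. If $\omega\le-C\Delta$, then likewise $\partial\ell\ge d/2$. Thus $|\ell|\le1$ from $\tau_0$ on, and $|\omega|\le C\Delta+o(1)$ from $\tau_0+o(1)$ on. Since $\theta$ is nearly a multiple of $z$, solving $\langle z,E\rangle=O(1)$ gives, entrywise,

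$$E=\frac{\Delta-\tau}{(1-\Delta)(1+\tau^2)}\,\big(1+\tau,\,-(1-\tau)\big)+o(1).\tag{14}$$

The assumed margin on $|E_l|$ therefore holds up to $\tau_1$.

**Step 3: most columns fall behind.** By (14), $n=n_0+O(\Delta)$ with $n_0=(1,-1)/\sqrt2\in\mathbb R^2$. Put $Z_j=\langle\zeta_j,n_0\rangle$. For a large absolute constant $C'$, every column with $|Z_j|>C'\Delta(1+\|\zeta_j\|)$ keeps one direction of motion. For these columns,

$$W_2[i,j]=1+\tau_0-(\tau-\tau_0)\operatorname{sign}(Z_j)+o(1).\tag{15}$$

The remaining columns form a fraction $O(\Delta)$, and their entries are $1+\tau_0+O(\Delta)$. By Cauchy–Schwarz,

$$\Gamma_i=-(\tau-\tau_0)\sqrt{2/\pi}+O(\Delta^{3/2}).$$

For $\tau\ge0.7\Delta$ this is at most $-0.15\Delta$. If also $\omega\le\Delta/10$, then all $Y_i$ are negative, and (13) gives $\partial\ell\ge d/2$. Hence $\omega\ge\Delta/10-o(1)$ on $[0.8\Delta,0.9\Delta]$.

At each time in this interval, a fraction at least $\frac12+\frac\Delta{30}$ of the columns move down. By averaging, a fraction at least $\frac12+\frac\Delta{60}$ of the columns each move down during at least a fraction $\Delta/30$ of the interval. By the speed bound, their entries are at most $1+\tau-\Delta^2/150+o(1)$ for all $\tau\in[0.9\Delta,\tau_1]$. In contrast, the columns in (15) with $Z_j<0$ have entries $1+\tau+o(1)$.

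The first-layer Hessian diagonal is proportional to $(\sum_iW_3[i]W_2[i,j])^2$, and all $W_3[i]$ are positive. Throughout $[0.9\Delta,\tau_1]$, therefore,

$$R^{\rm Adam}_{{\rm med},1}\ge\Big(\frac{1+\tau}{1+\tau-\Delta^2/150}\Big)^2-o(1)\ge1+\frac{\Delta^2}{100}.$$

**Step 4: the loss.** For $\tau\le0$, the second half of the coordinates gives $\bar L\ge\Delta^2d/2$. For $0\le\tau\le\tau_1$, the distance from $A$ to the line through $z$ gives

$$\frac{\bar L}{d}\ge\frac{(\Delta-\tau)^2}{2(1-\Delta)^2(1+\tau^2)}-o(1).$$

By (14), equality holds up to $o(1)$ after $\tau_0$. The right side exceeds $\Delta^2/400$ for $\tau\le0.9\Delta$, and its main term tends to zero as $\tau\to\Delta$. If $\tau_1$ is close enough to $\Delta$, the first step with $\bar L\le ad$ thus lies in $[0.9\Delta,\tau_1]$, where Step 3 applies. ∎
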